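# A SHORT CONVERGENCE PROOF FOR STEEPEST DESCENT AND CONJUGATE GRADIENTS WITH A SLIGHTLY NON-SYMMETRIC, POSITIVE DEFINITE MATRIX

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and preliminaries

For a symmetric positive definite matrix $A$, the steepest descent (SD) method and the conjugate gradient (CG) method [2] solve

$$Ax=b$$

by lowering the energy of the error at every step. Shin, Kim and Song [4] studied these methods for a real $n\times n$ matrix $A$ that is positive definite, meaning $x^tAx>0$ for $x\neq0$, but not necessarily symmetric. Put $A_S=(A+A^t)/2$ and $A_N=(A-A^t)/2$. Let $\lambda_1$ and $\lambda_n$ be the least and greatest eigenvalues of $A_S$, and let $\kappa=\lambda_n/\lambda_1$. In terms of the spectral norm, their two theorems assert convergence when

$$\|A_N\|<\lambda_1\kappa^{-1/2}\big(\sqrt{1+\kappa^{-1}}-1\big)\ \ \text{(SD)},\qquad \|A_N\|<\lambda_1\big(\sqrt{1+\kappa^{-1}}-1\big)\ \ \text{(CG)}.\tag{1.1}$$

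This paper derives both theorems from one identity, the Pythagorean theorem with a skew correction, applied once to the error and once to the search direction. The argument gives linear convergence and needs only

$$\|A_N\|<\lambda_1\ \ \text{(SD)},\qquad \|A_N\|\le\frac{\lambda_1}{\sqrt{4\kappa+1}}\ \ \text{(CG)}.\tag{1.2}$$

Each condition in (1.1) implies its counterpart in (1.2), because $\kappa\ge1$ and

$$\sqrt{1+\kappa^{-1}}-1=\frac1{\kappa+\sqrt{\kappa^2+\kappa}}<\frac1{\sqrt{4\kappa^2+\kappa}}\le\frac1{\sqrt{4\kappa+1}}.$$

The proof in [4], the only earlier proof of the CG theorem known to us, uses nine lemmas and expands $r^tA_S^{-1}r$, where $r$ is the residual, separately for each method. One of those lemmas fails for non-symmetric matrices (see Remark 2.4), so the present argument also closes a gap. It uses neither $A_S^{-1}$ nor any weighted Schwarz inequality. The two orthogonality relations in the proof of Lemma 2.3 are standard and also appear in [4]; we derive them where they are needed.

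Other extensions of CG to this class of matrices minimize the residual [1] or use semi-conjugate directions [3, 5]. The latter impose conjugacy in the opposite order from the CG recurrence of [4], and so are different iterations. The quantity we follow, $e^tAe$ for the error $e$, is the error function of Hestenes and Stiefel [2]. As we recall it, the analysis of the truncated method in [3] also follows this quantity under a smallness condition on a skew part. We have not rechecked that text, and we claim no novelty for this choice or for the identity (2.2).

We now fix notation. Write $(x,y)=x^ty$ and $\|x\|=\sqrt{(x,x)}$. Skew symmetry gives $(x,A_Nx)=0$. Set

$$Q(x):=(x,Ax)=(x,A_Sx),\qquad \epsilon:=\|A_N\|/\lambda_1,\qquad \mu:=\kappa+\epsilon^2.$$

Dividing $A$ and $b$ by $\lambda_1$ changes neither $\kappa$, nor $\epsilon$, nor the iterates $x^k$ of either method. **In all lemmas and proofs we therefore take $\lambda_1=1$**, so that $\lambda_n=\kappa$ and $\|A_N\|=\epsilon$.

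**LEMMA 1.1.** *For every $x$, and for $B=A$ or $B=A_S$,*

$$\|x\|^2\le Q(x)\le\kappa\|x\|^2\qquad\text{and}\qquad Q(x)\le\|Bx\|^2.$$

*Proof.* The first two inequalities hold because the eigenvalues of $A_S$ lie in $[1,\kappa]$. The third follows from $Q(x)=(x,Bx)\le\|x\|\,\|Bx\|\le\sqrt{Q(x)}\,\|Bx\|$. ∎

The next lemma is the Pythagorean identity.

**LEMMA 1.2.** *If $(u,Av)=0$, then*

$$Q(u+v)=Q(u)+Q(v)-2(u,A_Nv).$$

*Proof.* The cross term in $Q(u+v)$ is $2(u,A_Sv)$, and $(u,A_Sv)=-(u,A_Nv)$ by hypothesis. ∎

## 2. Convergence proofs

Both methods start from an arbitrary $x^0$, with $r^0=b-Ax^0$, and take steps

$$x^{k+1}=x^k+\alpha_kp^k,\qquad r^{k+1}=r^k-\alpha_kAp^k,\qquad \alpha_k=\frac{(p^k,r^k)}{(p^k,Ap^k)}.\tag{2.1}$$

They stop, at the exact solution, if $r^k=0$. Let $e^k=A^{-1}b-x^k$, so that $r^k=Ae^k$.

The choice of $\alpha_k$ gives $(p^k,Ae^{k+1})=(p^k,r^{k+1})=0$, so Lemma 1.2 applies to $e^k=\alpha_kp^k+e^{k+1}$. Since $Q(\alpha_kp^k)=\alpha_k(p^k,r^k)$ and $(p^k,A_Ne^{k+1})=(p^k,A_Ne^k)$, it yields

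$$Q(e^k)-Q(e^{k+1})=\alpha_k\,(p^k,\;r^k-2A_Ne^k).\tag{2.2}$$

For the SD method this identity is all that is needed.

**THEOREM 2.1.** *Let $A$ be positive definite with $\|A_N\|<\lambda_1$. Then the SD method, given by (2.1) with $p^k=r^k$, converges to $A^{-1}b$ from every $x^0$, and*

$$Q(e^{k+1})\le\Big(1-\frac{1-\epsilon^2}{\kappa}\Big)Q(e^k).$$

*Proof.* Here $p^k=r^k=A_Se^k+A_Ne^k$, so the right side of (2.2) is a difference of squares. Lemma 1.1 gives $\alpha_k\ge1/\kappa$ and

$$Q(e^k)-Q(e^{k+1})=\alpha_k\big(\|A_Se^k\|^2-\|A_Ne^k\|^2\big)\ge\frac{1-\epsilon^2}{\kappa}\,Q(e^k).$$

As $\epsilon<1$, we get $\|e^k\|^2\le Q(e^k)\to0$. ∎

We turn to the main theorem.

**THEOREM 2.2.** *Let $A$ be positive definite with $\|A_N\|\le\lambda_1/\sqrt{4\kappa+1}$. Then the CG method, given by (2.1) with*

$$p^0=r^0,\qquad p^{k+1}=r^{k+1}+\beta_kp^k,\qquad \beta_k=-\frac{(r^{k+1},Ap^k)}{(p^k,Ap^k)},$$

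*converges to $A^{-1}b$ from every $x^0$. Moreover $2\epsilon\sqrt\mu<1$, and*

$$Q(e^{k+1})\le\Big(1-\frac{1-2\epsilon\sqrt\mu}{\mu}\Big)Q(e^k).$$

A second use of Lemma 1.2 controls the search direction.

**LEMMA 2.3.** *At every step of the CG method,*

$$(p^k,r^k)=\|r^k\|^2\qquad\text{and}\qquad Q(p^k)\le\mu\|r^k\|^2.$$

*In particular $p^k\ne0$ whenever $r^k\neq0$, so the method cannot break down.*

*Proof.* Write $r^k=p^k+w$. Then

$$(w,r^k)=0\qquad\text{and}\qquad(p^k,Aw)=0.$$

Indeed, $w=0$ if $k=0$. Otherwise $w=-\beta_{k-1}p^{k-1}$, and the two relations hold by the choices of $\alpha_{k-1}$ and $\beta_{k-1}$ respectively. The first relation gives $(p^k,r^k)=\|r^k\|^2$. By the second, Lemma 1.2 applies to $p^k+w$. Using $(p^k,A_Nw)=(r^k,A_Nw)$ and Lemma 1.1, we obtain

$$\begin{aligned}Q(p^k)&=Q(r^k)-Q(w)+2(r^k,A_Nw)\\&\le\kappa\|r^k\|^2-\|w\|^2+2\epsilon\|r^k\|\,\|w\|\le(\kappa+\epsilon^2)\|r^k\|^2.\qquad∎\end{aligned}$$

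*Proof of Theorem 2.2.* The hypothesis gives $4\epsilon^2<1$, so $4\mu<4\kappa+1$ and $4\epsilon^2\mu\le4\mu/(4\kappa+1)<1$. By Lemmas 1.1 and 2.3,

$$\alpha_k\ge1/\mu,\qquad \|p^k\|\le\sqrt\mu\,\|r^k\|,\qquad \|e^k\|^2\le Q(e^k)\le\|r^k\|^2.$$

Substituting these bounds in (2.2),

$$Q(e^k)-Q(e^{k+1})\ge\alpha_k\big(\|r^k\|^2-2\epsilon\|p^k\|\,\|e^k\|\big)\ge\frac{1-2\epsilon\sqrt\mu}{\mu}\,Q(e^k).$$

Hence $\|e^k\|^2\le Q(e^k)\to0$. ∎

The proofs are complete. We close with an example that tests the bounds.

**REMARK 2.4.** Identify $\mathbf R^2$ with $\mathbf C$, let $A$ be multiplication by $1+i\epsilon$ with $\epsilon>0$, and take $r^0=1$. Then $A_S=I$, $\kappa=1$ and $\|A_N\|=\epsilon$.

The SD method gives $r^{k+1}=-i\epsilon r^k$, which does not tend to zero if $\epsilon\ge1$. Thus the bound $\lambda_1$ in Theorem 2.1 cannot be raised. We make no such claim for the bound in Theorem 2.2.

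The CG method gives $r^1=-i\epsilon$, $\beta_0=\epsilon^2$ and $p^1=(1+i\epsilon)r^1$. Hence $Q(p^1)=(1+\epsilon^2)\|r^1\|^2$, and equality holds in Lemma 2.3. It follows that

$$\alpha_1(p^1,r^1)=\frac{\|r^1\|^2}{1+\epsilon^2}<\kappa^{-1}(r^1,A_S^{-1}r^1),$$

however small $\epsilon$ is. By continuity this persists when the eigenvalues of $A_S$ are slightly separated. Lemma 2.7 of [4] asserts the reverse inequality; its proof applies the Schwarz inequality to the non-symmetric form $(x,Ay)$. The term $\epsilon^2$ in $\mu$ supplies the correction that is needed.
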